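\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\dU}{\delta U}

\title{\bf A Short Proof of Descent for Spatio-Temporal\\ Differential Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider spatio-temporal differential dynamic programming (STDDP), the method of Evans, So, Kendall, Liu and Theodorou for distributed and boundary control of nonlinear partial differential equations. Their main theorem says that an update with learning rate $\gamma$ changes the cost at the rate $-\gamma\langle Q_U,MQ_U\rangle+O(\gamma^2)$, where $Q_U$ is the control gradient from the backward pass and $M$ is positive definite. We prove this with one application of the product rule. We assume that the equations of the method are solvable, that the cost obeys the chain rule, and that the control Hessian $L_{UU}$ of the running cost is positive definite with bounded inverse. The proof gives $M=L_{UU}^{-1}$ and a zero remainder. It uses no Riccati equation, no open-loop adjoint, and no convexity in the state. When the iterates stay in a compact set, the cost gradient is continuous, and the linearized data are uniformly bounded, the same identity shows that backtracking drives the iterates to the set of stationary controls. A small constant rate suffices if the gradient is locally Lipschitz. The whole sequence then converges if the stationary set is countable, and a smooth example shows that it need not converge in general.
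\end{abstract}

%=====================================================================
\section{Introduction}

Heat conduction, fluid flow and many other processes are modeled by Partial Differential Equations (PDEs), and are actuated either inside a region or along its boundary. Optimal controls for nonlinear models of this kind are computed iteratively. Methods of Pontryagin type integrate an adjoint equation backward and return an open-loop correction \cite{troltzsch}. Differential Dynamic Programming (DDP) also integrates a Riccati equation, and returns a correction in feedback form \cite{jacobson}. In either case, a convergence analysis begins by showing that the correction lowers the cost.

For DDP and its variants, two arguments are standard. The first expands the change in cost in powers of the learning rate and tracks the leading term through the backward recursion. It underlies the discrete-time theory in \cite{yakowitz,liao,boutselis}; see \cite{xu} for a recent convergence result with constraints. The second applies when the dynamics are expanded only to first order. It uses the Riccati equation to identify the correction with the minimizer of a linear quadratic problem, and then obtains descent from convexity of that problem \cite{sideris,roulet,abhijeet}. This is the shortest earlier argument that we know.

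Evans, So, Kendall, Liu and Theodorou \cite{evans} formulated DDP for PDEs in continuous time, under the name Spatio-Temporal DDP (STDDP). Their main result is a descent formula \cite[Theorem~8.1]{evans}, from which they deduce global convergence \cite[Corollary~8.1]{evans}. Their proof is of the first kind. It introduces an open-loop adjoint, solves a further evolution equation for the difference between that adjoint and the value gradient, and asserts that the resulting integral operator is positive.

This manuscript gives a proof that needs neither argument. We differentiate the pairing of the value gradient with a state variation and obtain one identity, valid in every control direction. Inserting the STDDP update proves the descent formula, with no remainder and with cross terms allowed in the cost. Only solvability, the chain rule, and a positive definite, boundedly invertible control Hessian are assumed. Under compactness, continuity of the gradient and uniform bounds, the same identity shows that with a line search every cluster point of the iterates is stationary. The stronger reading of \cite[Corollary~8.1]{evans}, that the whole sequence always has a limit, is false, and we give a counterexample.

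The underlying idea is to compute a gradient with the costate of a \emph{closed-loop} system. It comes from Hauser's projection operator method \cite{hauser}, and is explicit, for an arbitrary gain in finite dimensions and discrete time, in the work of Sforni, Spedicato, Notarnicola and Notarstefano \cite{sforni}. Our observation is that the first-order backward equation of STDDP, boundary terms included, is such a costate equation, and that this fact alone proves the theorem.

%=====================================================================
\section{Preliminaries and Problem Statement}

Fix a spatial domain $D$ with boundary $S$ and a time interval $T=[t_0,t_f]$. States take values in $H=L_2^n(D)$. Controls $U=(U_d,U_b)$ have a distributed part and a boundary part, and take values in $Y=L_2^k(D)\times L_2^l(S)$. Control trajectories form the Hilbert space $\calY=L_2(T;Y)$, with inner product $\ip{\cdot}{\cdot}_T$ and norm $\|\cdot\|_T$. We write $\ip{\cdot}{\cdot}_S$ for the inner product on the boundary, and $\ip{\cdot}{\cdot}$ for all other spatial inner products and dual pairings.

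The system and the cost are
\begin{gather}
\partial_tX=F(t,X,U_d)\ \text{ in }D,\qquad N(t,X,U_b)=0\ \text{ on }S,\qquad X(t_0)=X_0,\\
J(U)=\phi\big(X(t_f)\big)+\int_T L\big(t,X(t),U(t)\big)\,\rd t .
\end{gather}
As in \cite{evans}, each $U\in\calY$ is taken to determine a unique weak solution with finite cost. A control is \emph{stationary} if the Gateaux gradient $\nabla J(U)\in\calY$ exists and vanishes.

Subscripts on $F,N,L,\phi$ denote derivatives along the trajectory of a nominal control $U$. A direction $v=(v_d,v_b)\in\calY$ produces a state variation $Z_v$ through
\begin{equation}\label{eq:var-field}
\partial_tZ_v=F_XZ_v+F_{U_d}v_d\ \text{ in }D,\qquad N_XZ_v+N_{U_b}v_b=0\ \text{ on }S,\qquad Z_v(t_0)=0 .
\end{equation}
These are the variation dynamics of \cite[eqs.~(45), (46)]{evans}.

%=====================================================================
\section{The Forward-Backward System in Hilbert Spaces}

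We write the equations of \cite{evans} in weak form, so that distributed and boundary control are treated together. Let $E\subset H\subset E'$, where $E$ is a separable Hilbert space embedded densely and continuously in $H$. Define $A(t)\in\calL(E,E')$ and $B(t)\in\calL(Y,E')$ by their values on smooth functions:
\begin{align}
\ip{AZ}{\eta}&=\ip{F_XZ}{\eta}-\ip{N_XZ}{\eta}_S=\ip{Z}{F_X^*\eta}-\ip{Z}{N_X^*\eta}_S,\label{eq:A}\\
\ip{Bv}{\eta}&=\ip{F_{U_d}v_d}{\eta}-\ip{N_{U_b}v_b}{\eta}_S .
\end{align}
The second equality in \eqref{eq:A} is Green's formula, which defines the formal adjoints $F_X^*$ and $N_X^*$. For the second-order operators with conormal boundary conditions in \cite[Assumption~5]{evans}, one takes $E=H^1(D)^n$. For uncontrolled Dirichlet data one takes $E=H_0^1(D)^n$. The proofs below do not depend on the particular form of $A$ and $B$.

The weak form of \eqref{eq:var-field} is
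\begin{equation}\label{eq:var}
\dot Z_v=AZ_v+Bv,\qquad Z_v(t_0)=0 .
\end{equation}
Weak solutions belong to $W=L_2(T;E)\cap H^1(T;E')$. The only fact about this space that we need is the product rule \cite[Section~3.4]{troltzsch}: elements of $W$ are continuous with values in $H$, and for $p,z\in W$ the function $\ip{p}{z}$ is absolutely continuous with derivative $\ip{\dot p}{z}+\ip{\dot z}{p}$.

The backward pass of STDDP computes a vector $V_X(t)$ and an operator $V_{XX}(t)$. Set
\begin{equation}
Q_U=L_U+B^*V_X,\qquad Q_{UU}=L_{UU},\qquad Q_{UX}=L_{UX}+B^*V_{XX}.
\end{equation}
The equation for $V_X$ and the control update $\dU$ are
\begin{align}
-\dot V_X&=L_X+A^*V_X-Q_{UX}^*Q_{UU}^{-1}Q_U,\qquad V_X(t_f)=\phi_X,\label{eq:back}\\
\dU&=-Q_{UU}^{-1}\big(Q_U+Q_{UX}Z_{\dU}\big),\label{eq:update}
\end{align}
and iteration $i$ ends with $U^{i+1}=U^i+\gamma\,\dU^i$. Equation \eqref{eq:update} stacks \cite[eqs.~(29), (30)]{evans}, with $\delta X=Z_{\dU}$. By \eqref{eq:A}, equation \eqref{eq:back} is the weak form of \cite[eqs.~(39)--(41)]{evans}, which are displayed there for $L_{UX}=0$. The term $\Delta N$ in those equations is zero by \cite[eq.~(46)]{evans}. The operator $V_{XX}$ solves a Riccati equation, which the convergence analysis will not use.

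The next two assumptions state precisely the part of the standing hypotheses of \cite{evans} that we keep. Both refer to the nominal control $U$, and all coefficients are measurable in time.

\begin{assumption}\label{as:chain}
For each $v\in\calY$, equation \eqref{eq:var} has a unique solution $Z_v\in W$. The gradient of $J$ at $U$ exists and is given by the chain rule,
\begin{equation}\label{eq:chain}
\ip{\nabla J(U)}{v}_T=\ip{\phi_X}{Z_v(t_f)}+\int_T\big(\ip{L_X}{Z_v}+\ip{L_U}{v}\big)\,\rd t .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:defined}
The operator $Q_{UU}(t)$ is symmetric and positive definite, with inverse bounded uniformly in $t$, and $Q_{UX}(t)\in\calL(E,Y)$. The iteration is defined at $U$: equations \eqref{eq:back} and \eqref{eq:update} have solutions $V_X\in W$ and $\dU\in\calY$, with $Q_U\in\calY$.
\end{assumption}

%=====================================================================
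\section{Continuous-Time Convergence Analysis}\label{sec:conv}

Following \cite[Section~8]{evans}, the rate of change of the cost over iterations is
\begin{equation}
\frac{\rd J}{\rd i}:=\ip{\nabla J(U)}{\gamma\,\dU}_T .
\end{equation}
We first compute the derivative of the cost in an arbitrary direction.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{as:chain} and \ref{as:defined}, every $v\in\calY$ satisfies
\begin{equation}\label{eq:key}
\ip{\nabla J(U)}{v}_T=\int_T\ip{Q_U}{v+Q_{UU}^{-1}Q_{UX}Z_v}\rd t .
\end{equation}
\end{lemma}

\begin{proof}
Apply the product rule to \eqref{eq:back} and \eqref{eq:var}. The two terms containing $A$ cancel, and $B^*V_X=Q_U-L_U$, so
\[
\frac{\rd}{\rd t}\ip{V_X}{Z_v}=-\ip{L_X}{Z_v}-\ip{L_U}{v}+\ip{Q_U}{v+Q_{UU}^{-1}Q_{UX}Z_v}.
\]
The left side integrates over $T$ to $\ip{\phi_X}{Z_v(t_f)}$. Comparison with \eqref{eq:chain} gives \eqref{eq:key}.
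\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:chain} and \ref{as:defined},
\begin{equation}\label{eq:main}
\frac{\rd J}{\rd i}=-\gamma\ip{Q_U}{MQ_U}_T,\qquad M(t)=L_{UU}^{-1}(t).
\end{equation}
The operator $M$ is bounded on $\calY$ and positive definite at each time. If in addition $\nabla J$ exists and is Lipschitz near $U$, then
\begin{equation}\label{eq:finite}
J(U+\gamma\,\dU)-J(U)=-\gamma\ip{Q_U}{MQ_U}_T+O(\gamma^2).
\end{equation}
\end{theorem}

\begin{proof}
Equation \eqref{eq:update} says that $\dU+Q_{UU}^{-1}Q_{UX}Z_{\dU}=-MQ_U$. Taking $v=\dU$ in \eqref{eq:key} gives \eqref{eq:main}. The properties of $M$ follow from Assumption \ref{as:defined}, and \eqref{eq:finite} follows from the mean value theorem.
\end{proof}

Equation \eqref{eq:main} is \cite[Theorem~8.1]{evans}, with $M$ identified, the remainder removed, and cross terms permitted.

\begin{remark}
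The proof only requires that the same $Q_{UX}$ and $Q_{UU}$ appear in \eqref{eq:back} and \eqref{eq:update}. It remains valid when $V_{XX}$ is replaced in both by a regularized or approximate operator for which Assumption \ref{as:defined} holds.
\end{remark}

\begin{remark}
Mild solutions may be used in place of weak ones. Let $A$ generate a bounded, strongly continuous evolution family $\Phi$ on $H$, let $B(t)$ be uniformly bounded into $H$, and suppose $g=L_X-Q_{UX}^*Q_{UU}^{-1}Q_U$ lies in $L_1(T;H)$. Then
\[
Z_v(t)=\int_{t_0}^t\Phi(t,s)B(s)v(s)\,\rd s,\qquad
V_X(s)=\Phi(t_f,s)^*\phi_X+\int_s^{t_f}\Phi(t,s)^*g(t)\,\rd t .
\]
Fubini's theorem gives $\ip{\phi_X}{Z_v(t_f)}+\int_T\ip{g}{Z_v}\rd t=\ip{B^*V_X}{v}_T$, which with \eqref{eq:chain} is again \eqref{eq:key}.
\end{remark}

We turn to global convergence. The first of the following assumptions is the compactness hypothesis of \cite{evans}.

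\begin{assumption}\label{as:compact}
The iterates lie in a compact set $\calU\subset\calY$, at each point of which Assumptions \ref{as:chain} and \ref{as:defined} hold.
\end{assumption}

\begin{assumption}\label{as:uniform}
The gradient $\nabla J$ exists and is continuous on a neighborhood of $\calU$. There is a constant $c$ such that, for all $U\in\calU$, $t\in T$ and $v\in\calY$,
\[
c^{-1}I\le Q_{UU}(t)\le cI,\qquad
\int_T\|Q_{UX}\|_{\calL(H,Y)}^2\,\rd s\le c,\qquad
\|Z_v(t)\|_H^2\le c\int_{t_0}^t\|v\|^2\,\rd s .
\]
\end{assumption}

Assumption \ref{as:uniform} is not among the numbered hypotheses of \cite{evans}. It makes explicit the regularity on which the convergence proof there relies: that proof uses contractive semigroups, bounds $V_{XX}$ along the iterates, and passes to the limit in the gradient. Proposition \ref{prop:examples}(b) shows that the almost-everywhere differentiability listed in \cite{evans} cannot replace it.

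Write $q(U)=\ip{Q_U}{MQ_U}_T$, and fix $\bar\gamma\in(0,1]$. Armijo's rule \cite{armijo} selects at each iteration the largest $\gamma\in\{\bar\gamma,\bar\gamma/2,\bar\gamma/4,\dots\}$ for which
\begin{equation}\label{eq:armijo}
J(U+\gamma\,\dU)\le J(U)-\tfrac12\gamma\,q(U).
\end{equation}

\begin{corollary}\label{cor:conv}
Suppose Assumptions \ref{as:compact} and \ref{as:uniform} hold.
\begin{enumerate}
\item[(a)] Armijo's rule always selects a rate. The costs $J(U^i)$ are nonincreasing with a finite limit $J^*$, and $Q_U^i$, $\dU^i$ and $\nabla J(U^i)$ tend to zero in $\calY$. Every cluster point of $(U^i)$ lies in
\[
\Sigma=\{U\in\calU:\ \nabla J(U)=0,\ J(U)=J^*\}.
\]
In particular, $\Sigma$ is nonempty and $\operatorname{dist}(U^i,\Sigma)\to0$.
\item[(b)] If $\Sigma$ is finite or countable, the whole sequence converges to a stationary control.
\item[(c)] If $\nabla J$ is locally Lipschitz near $\calU$, there is $\gamma_0>0$ such that the conclusions of (a) and (b) hold for every constant rate $\gamma\in(0,\gamma_0]$.
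\end{enumerate}
\end{corollary}

\begin{proof}
On $\calU$ we have $\|Q_U\|_T^2\le cq$, and \eqref{eq:key} gives $\|\nabla J\|_T\le(1+c^2)\|Q_U\|_T$. By \eqref{eq:update}, the function $y(t)=\int_{t_0}^t\|\dU\|^2\rd s$ satisfies
\[
y(t)\le 2c^2\|Q_U\|_T^2+2c^3\int_{t_0}^t\|Q_{UX}\|^2\,y\,\rd s,
\]
so Gronwall's inequality gives $\|\dU\|_T^2\le2c^2e^{2c^4}\|Q_U\|_T^2$. Hence there is a constant $C$ with
\begin{equation}\label{eq:bounds}
\|Q_U\|_T,\ \|\dU\|_T,\ \|\nabla J\|_T\ \le\ C\sqrt q\qquad\text{on }\calU .
\end{equation}
Theorem \ref{thm:main} gives $q=-\ip{\nabla J}{\dU}_T\le C\sqrt q\,\max_{\calU}\|\nabla J\|_T$. Thus $q$ and $\|\dU\|_T$ are bounded on $\calU$.

Let $\omega(r)$ be the supremum of $\|\nabla J(U+v)-\nabla J(U)\|_T$ over $U\in\calU$ and $\|v\|_T\le r$. By compactness it is defined for small $r$, and $\omega(r)\to0$ as $r\to0$. For small $\gamma$ and all $U\in\calU$, Theorem \ref{thm:main} and the mean value theorem give
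\begin{equation}\label{eq:mvt}
J(U+\gamma\,\dU)-J(U)\le-\gamma q+\gamma C\sqrt q\;\omega\big(\gamma\|\dU\|_T\big).
\end{equation}

(a) If $q=0$, then $\dU=0$ and \eqref{eq:armijo} holds. For each $\varepsilon>0$, \eqref{eq:mvt} provides $\gamma_\varepsilon>0$ such that \eqref{eq:armijo} holds whenever $q\ge\varepsilon$ and $\gamma\le\gamma_\varepsilon$. So a rate is always selected, and each iteration with $q\ge\varepsilon$ lowers the cost by at least $\frac12\varepsilon\min(\bar\gamma,\gamma_\varepsilon/2)$. Since $J$ is bounded below on $\calU$, there are finitely many such iterations. Therefore $q(U^i)\to0$. The remaining claims follow from \eqref{eq:bounds}, continuity and compactness.

(b) This is Ostrowski's argument \cite{ostrowski}. Suppose $U^*$ and another cluster point are at distance $d>0$. The numbers $\|U^i-U^*\|_T$ cluster at $0$ and at $d$, and their increments tend to zero, so they cluster at every $r\in(0,d)$. By compactness, $\Sigma$ contains a point at each such distance from $U^*$, and is uncountable. Hence there is only one cluster point, and the sequence converges to it.

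(c) By compactness, $\omega(r)\le\Lambda r$ for some $\Lambda$ and all small $r$. The last term of \eqref{eq:mvt} is then at most $\Lambda C^2\gamma^2q$. So \eqref{eq:armijo} holds throughout $\calU$ for every sufficiently small $\gamma$, and the constant rate coincides with Armijo's rule for $\bar\gamma=\gamma$.
\end{proof}

%=====================================================================
\section{Comparison with Standard Arguments}

\subsection{The Open-Loop Adjoint Argument}\label{sec:openloop}

The proof in \cite{evans} keeps the feedforward term $\dU_{\rm ff}=-MQ_U$ and places the feedback term in the $O(\gamma^2)$ remainder. Lemma \ref{lem:key} evaluates the part that is kept:
\begin{equation}\label{eq:ff}
\ip{\nabla J}{\dU_{\rm ff}}_T=-\ip{Q_U}{MQ_U}_T-\int_T\ip{MQ_U}{Q_{UX}Z_{MQ_U}}\rd t .
\end{equation}
The last integral is the quadratic form of the operator called $A_1$ in \cite{evans}, which is asserted there to be positive. By Proposition \ref{prop:examples}(a), it can be negative enough to make the whole of \eqref{eq:ff} positive. The theorem is nevertheless true. The feedback part of the step $\gamma\,\dU$ has order $\gamma$, and comparing \eqref{eq:ff} with \eqref{eq:main} shows that it cancels this integral exactly.

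It is also customary to put the learning rate on the feedforward term alone \cite{boutselis}. With the linear variation dynamics \eqref{eq:var} this gives the same step, because $v=\gamma\,\dU$ solves $v=-Q_{UU}^{-1}(\gamma Q_U+Q_{UX}Z_v)$.

\subsection{The Linear Quadratic Argument}

To reach \eqref{eq:main} along the lines of \cite{sideris,roulet,abhijeet}, one verifies through the Riccati equation that \eqref{eq:update} solves a linear quadratic subproblem, relates the slope of the cost to the optimal value of that subproblem, and evaluates this value in terms of $Q_U$. For fields, the verification involves an operator Riccati equation with unbounded coefficients. Lemma \ref{lem:key} omits all three steps. They are unnecessary because, with $K=-Q_{UU}^{-1}Q_{UX}$, equation \eqref{eq:back} reads
\[
-\dot V_X=(A+BK)^*V_X+L_X+K^*L_U .
\]
This is the closed-loop costate equation of \cite{hauser,sforni}, and it represents the derivative of the cost whether or not the gain $K$ is optimal.

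%=====================================================================
\section{Limits of the Convergence Statement}

The following examples explain the form of the statements in Section \ref{sec:conv}, and play no part in their proofs. They are finite dimensional, a case included in the framework by \cite[Section~7.1]{evans}.

\begin{prop}\label{prop:examples}
Each of the following occurs for a problem with scalar state, $A=0$, $L=\frac12|U|^2$, a positive definite quadratic $\phi$, and the exact Riccati solution $V_{XX}>0$.
\begin{enumerate}
\item[(a)] The dynamics are linear, and $\ip{\nabla J}{\dU_{\rm ff}}_T>0$ at some control.
\item[(b)] The dynamics are Lipschitz and differentiable almost everywhere, and for each constant rate $\gamma\in(0,1]$ some sequence of iterates is defined and stays in a compact set, but no stationary control exists.
\item[(c)] The dynamics are smooth, the value functional is a positive definite quadratic in the state, $\nabla J$ is locally Lipschitz, and Assumptions \ref{as:chain}--\ref{as:uniform} hold. Yet there is an initial control from which the iterates fail to converge for every constant rate $\gamma\in(0,1]$.
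\end{enumerate}
\end{prop}

\begin{proof}
See Section \ref{sec:supp} of the Supplementary Information.
\end{proof}

%=====================================================================
\section{Discussion \& Conclusion}

The descent theorem for STDDP follows from the duality between the variation dynamics and the first-order backward equation. Under Assumptions \ref{as:chain} and \ref{as:defined}, the slope of the cost along the update is exactly $-\langle Q_U,L_{UU}^{-1}Q_U\rangle_T$, however $V_{XX}$ was obtained. With Assumptions \ref{as:compact} and \ref{as:uniform} and a suitable learning rate, the iterates approach the stationary set. Convergence to a single control needs a further hypothesis, such as countability of that set. Analyticity plays this role for descent methods in finite dimensions \cite{absil}, and it is natural to ask for which PDE systems it does so for STDDP.

%=====================================================================
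%=====================================================================
\newpage
\section*{Supplementary Information}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Proposition \ref{prop:examples}}\label{sec:supp}

In all three examples $E=H=\Rb$, and the backward equations reduce to
\begin{equation}\label{eq:scalar}
\dot V_{XX}=|B|^2V_{XX}^2,\qquad \dot V_X=Q_{UX}\cdot Q_U,\qquad V_{XX}(t_f)=\phi_{XX},\qquad V_X(t_f)=\phi_X .
\end{equation}

\subsection{Part (a)}

Take $T=[0,2]$, $\dot X=e^{-t}U$, $X_0=0$ and $\phi=e^4X^2$. Then \eqref{eq:scalar} is solved by $V_{XX}=2e^{2t}$ and $V_X=2e^{2t}X$, so $Q_{UX}=2e^t$ and $Q_U=U+2e^tX$. The nominal control $U=t-3+4e^{-t}$ gives $X=(2-t)e^{-t}-2e^{-2t}$ and $Q_U=1-t$. The direction $\dU_{\rm ff}=t-1$ has state variation $-te^{-t}$. By \eqref{eq:key},
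\[
\ip{\nabla J}{\dU_{\rm ff}}_T=\int_0^2(1-t)(t-1-2t)\,\rd t=\frac23>0 .
\]

\subsection{The Iteration on Constant Controls}

For parts (b) and (c), take $T=[0,1]$, $\dot X=f(U)$ and $\phi=\frac12X^2$. A constant control $u$ has cost $j(u)=\frac12|u|^2+\frac12(X_0+f(u))^2$. Suppose $f$ is Lipschitz and is differentiable at $u$, and put $b=\nabla f(u)$. Then $\nabla J$ is the constant $\nabla j(u)=u+(X_0+f(u))b$. We claim that $\dU$ is the constant
\begin{equation}\label{eq:d}
d=-(I+bb^\top)^{-1}\nabla j(u).
\end{equation}

The Riccati solution is $P=1/(1+|b|^2(1-t))>0$, and $Z_d=t\,b\cdot d$. Put $\lambda=X_0+f(u)+b\cdot d$, so that \eqref{eq:d} reads $u+\lambda b=-d$. The function $V_X=\lambda-PZ_d$ has the required terminal value, and it gives $Q_U=-d-bPZ_d$. Hence
\[
\dot V_X=-|b|^2P^2Z_d-P\,b\cdot d=Pb\cdot Q_U,\qquad d=-(Q_U+bPZ_d).
\]
These are \eqref{eq:scalar} and \eqref{eq:update}. The claim follows from uniqueness for linear differential equations.

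\subsection{Part (b)}

Take $X_0=1$ and $f(u)=2|u-1|$ with $u\in\Rb$, so that $X(1)\ge1$ for every control. If $U=1$ on a set of positive measure, then $J$ has no two-sided derivative along the indicator of that set. Otherwise
\[
\nabla J(U)=U+2X(1)\operatorname{sign}(U-1),
\]
which exceeds $3$ where $U>1$ and is below $-1$ where $U<1$. So no control is stationary.

By \eqref{eq:d}, $d=\frac25-u$ for $u>1$ and $d=\frac65-u$ for $u<1$. For fixed $\gamma\in(0,1]$, the iteration therefore keeps constant controls in $[\frac25,\frac65]$. It avoids the kink $u=1$ for all but countably many initial values in that interval.

\subsection{Part (c)}

We use a spiral valley of the classical ``Mexican hat'' type, which goes back to Curry and to Palis and de Melo; see \cite{absil}.

\emph{Construction.} Let $(\rho,\theta)$ be polar coordinates for $u\in\Rb^2$ about the point $(0,20)$, and put $s=1/(\rho-1)$ for $\rho>1$. Define
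\[
h(u)=\exp\big(-s+2\sin(s-\theta)\big)\quad(\rho>1),\qquad h(u)=0\quad(\rho\le1).
\]
As $s\to\infty$, each derivative of $h$ is bounded by a polynomial in $s$ times $e^{-s}$. Thus $h$ is smooth, and $0\le h<8$.

On the disk $\rho\le3$ we have $17\le|u|\le23$. So $g=(550+2h-|u|^2)^{1/2}$ is smooth there, with $21\le g^2\le277<|u|^2$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $\rho\le2$ and supported in $\rho<3$. Set
\[
f(u)=\chi(u)g(u)+(1-\chi(u))u_1,\qquad X_0=0 .
\]
Then $j=275+h$ for $\rho\le2$.

Since $|f(u)|\le|u|$ and $f(m,0)=m$, the least running cost of a velocity $m$ is $\frac12m^2$. The value functional is therefore that of the system $\dot X=m$, namely $X^2/(2(2-t))$. Since $\nabla f$ is bounded and Lipschitz, $\nabla J(U)=U+X(1)\nabla f(U)$ is Lipschitz on bounded subsets of $\calY$. Assumptions \ref{as:chain}, \ref{as:defined} and \ref{as:uniform} hold on the compact set $\calU$ of constant controls with $\rho\le2$.

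\emph{The iterates stay in $\calU$.} Choose $\sigma\ge2$ so large that $|\nabla h|\le1/(2s^3)$ for $s\ge\sigma$, and $\|\nabla^2h\|\le1$ on the disk $\rho\le1+2/\sigma$. Let $u$ have $s\ge\sigma$, and let $u^+=u+\gamma d$ with $\gamma\in(0,1]$. By \eqref{eq:d}, $|d|\le|\nabla h|\le1/(2s^3)$. Hence
\begin{equation}\label{eq:steps}
\frac1{2s}\le\rho^+-1\le\frac2\sigma,\qquad |s^+-s|=ss^+|\rho^+-\rho|\le\frac1s .
\end{equation}
Also $q=-\nabla h\cdot d\ge|d|^2$, so Taylor's theorem gives
\[
h(u^+)\le h(u)-\gamma q+\tfrac12\gamma^2|d|^2\le h(u)-\tfrac12\gamma q .
\]
Start from any $u^0$ with $s_0\ge\sigma+4$. Because $|\log h+s|\le2$, the inequality $h(u^i)\le h(u^0)$ implies $s_i\ge s_0-4\ge\sigma$. By induction, $h(u^i)$ is nonincreasing and $\sigma\le s_i<\infty$ for all $i$. In particular, Assumption \ref{as:compact} holds.

\emph{The iterates do not converge.} Suppose that they do. Then $d^i\to0$, so $\nabla h$ vanishes at the limit by \eqref{eq:d}. For $\rho>1$ we have $(\partial_s+\partial_\theta)h=-h\ne0$, so the limit lies on the circle $\rho=1$. Thus $s_i\to\infty$, and $\theta_i$ converges for a suitable branch of the angle. By \eqref{eq:steps}, the phases $\alpha_i=s_i-\theta_i$ tend to infinity with increments tending to zero.

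For a large integer $m$, let $i_m\le k_m$ be the first indices at which $\alpha_i\ge2\pi m-\pi/2$ and $\alpha_i\ge2\pi m+\pi/2$, respectively. Both indices tend to infinity with $m$, and both overshoots tend to zero. Since $\log h(u^i)=-\alpha_i+2\sin\alpha_i-\theta_i$, we obtain
\[
\log h(u^{k_m})-\log h(u^{i_m})\longrightarrow4-\pi>0 .
\]
This contradicts the monotonicity of $h(u^i)$. \qed

\end{document}
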